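# A Polynomial-Time Approximation Scheme for Pricing and Ordering by a Censored Newsvendor with Analytic Non-Conjugate Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the computation of Bayesian pricing and ordering policies when lost sales are unobserved and the demand family has no conjugate prior. Demand depends on a fixed number $d$ of unknown parameters in a bounded box. We assume that the log-likelihood is uniformly analytic in these parameters, and that sales are informative about the current demand distribution at every admissible stock level. For any prior, we compute a policy whose Bayesian regret is at most $1+\varepsilon$ times the smallest possible, plus $\eta$. On finite instances the running time is a polynomial in the instance size and $1/\eta$, multiplied by $2^{O(\log^{d+1}(1/\varepsilon))}$. It is therefore polynomial in the horizon, with a degree that does not depend on $\varepsilon$. Inventory may be perishable or storable, and the price response may be unknown. The result extends to continuous lognormal, gamma, Weibull and truncated normal demand when prices are bounded and stocking factors lie in a compact positive interval. For finite instances with $d=1$ and period-dependent prices and costs, we show that the exponent $\log^2(1/\varepsilon)$ is optimal under the Exponential Time Hypothesis.

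**Key words:** Inventory. Pricing. Censored demand. Bayesian dynamic programming. Non-conjugate priors. Approximation schemes.

---

A retailer who launches a product learns about its market from sales. The price determines which part of the demand curve is sampled, and the stock level determines how much of that sample is seen. Bayesian dynamic programming describes exactly how these effects should be weighed against current profit. The difficulty lies in solving the dynamic program. Each stockout multiplies the posterior by a survival function evaluated at that period's stock level. For most demand families these factors do not combine, so the state grows with the sales history.

Bisi and Dada (2005) formulated the joint pricing and ordering problem for general demand families and priors, and derived the qualitative properties of its solution. They stressed that censored models must allow for non-conjugate priors, and they left the efficient computation of optimal policies as an open problem. The purpose of this paper is to solve that problem, to any prescribed accuracy, for analytic families with a fixed number of parameters.

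Exact solutions have relied on the newsboy distributions of Braden and Freimer (1991), which keep a conjugate prior under censoring. Lariviere and Porteus (1999) and Bisi, Dada and Tokdar (2011) obtain tractable recursions for Weibull demand with known shape. For general families, Ding, Puterman and Bisi (2002) and Chen and Plambeck (2008) prove comparison results, and Chen (2010) develops bounds and heuristics. Besbes, Chaneton and Moallemi (2022) bound the loss of the myopic policy in a conjugate model with a fixed price. When the price response is unknown, myopic policies can fail to learn (Harrison, Keskin and Zeevi 2012).

A second stream bounds the growth rate of regret, with or without pricing (Chen, Chao and Shi 2021, Chen et al. 2025, Han, Ding and Zhang 2026). Such bounds do not measure the distance from the best policy for a given prior and horizon. Approximation schemes are available for inventory problems with known demand distributions (Halman et al. 2009). To our knowledge, none has been available for learning a non-conjugate family from censored sales.

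Our main result (Theorem 1) is such a scheme. It requires an analytic likelihood and sales that identify the demand distribution at the price charged. It approximates the optimal *regret* within a factor $1+\varepsilon$, up to an additive term that may be inverse polynomial. This is more demanding than approximating profit, since over a long horizon any policy that eventually learns earns nearly the optimal profit per period. Theorem 2 carries the result to continuous demand with bounded prices and stocking factors. Theorem 3 shows that, for one parameter and period-dependent prices and costs, the dependence on $\varepsilon$ is optimal under the Exponential Time Hypothesis.

The scheme replaces each log-likelihood term by a polynomial lower bound. An accurate bound of high degree is used only when the demand distribution at the chosen price is still poorly known. Under every policy such periods are, with high probability, very few, and a polynomial of degree four suffices in all the others.

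Several ingredients have precedents. Polynomial approximate sufficient statistics were proposed for inference by Huggins, Adams and Broderick (2017), and tractable likelihood lower bounds by Jaakkola and Jordan (2000). Hsu, Lee and Rong (2007) plan over a cover of the reachable beliefs. Faury et al. (2022) treat rounds of high uncertainty separately in logistic bandits. We also use likelihood confidence sets, as in Liu et al. (2022), and the determinant argument found in Abbasi-Yadkori, Pál and Szepesvári (2011). What is new is a summary of the history that takes only polynomially many values and yet nearly preserves the regret of every policy.

We state the model in §1 and develop the scheme in §2. Continuous demand is treated in §3, and the lower bound in §4. We conclude in §5. All proofs are in the Appendix.

## 1 The Bayesian Pricing and Ordering Problem

A single product is sold over $N$ periods. An unknown parameter $\theta\in[0,1]^d$ is drawn once from a known prior $\pi$. Any bounded box of parameters can be rescaled to this cube.

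**Demand.** At price $r_n$, demand has the form of Young (1978),
$$D_n=d_{1n}(r_n)+d_{2n}(r_n)X_n, \tag{1}$$
where $d_{1n}\ge0$ and $d_{2n}>0$ are known. Given $\theta$ and the past, $X_n\ge 0$ has distribution function $F(\cdot|u_n)$, with index
$$u_n=b_n(r_n)+A_n(r_n)\theta. \tag{2}$$
The vector $b_n(r)$ and the matrix $A_n(r)$ are known. For all $\theta$ in the cube, the index lies in a compact convex set $U$ of fixed dimension. We choose its units so that the operator norm of $A_n(r)$ is at most one. The model of Bisi and Dada has $u_n=\theta$. Letting $A_n$ depend on the price allows the price response to be unknown.

**Actions and Observations.** An action $a=(r,z)$ consists of a price and a stocking factor (Petruzzi and Dada 1999). The stock offered for sale is $y=d_{1n}(r)+d_{2n}(r)z$. The *outcome* of the period is either $\{X_n=x\}$ for some $x<z$, or the stockout $\{X_n\ge z\}$. Let $\mathcal O(z)$ be the set of possible outcomes.

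**Expected Profit.** With starting inventory $\xi$, the expected profit under $\theta$ is
$$m_n(\theta,\xi,a)=E_\theta\big[r\min(D_n,y)-p(D_n-y)^++h(y-D_n)^+\big]-c(y-\xi)^++s(\xi-y)^+. \tag{3}$$
Here $c$ is the unit cost and $p$ is the shortage penalty. All cost parameters may vary with $n$.

For a perishable product, $h$ is the salvage value and the next inventory is zero. For a storable product, $-h$ is the holding cost and $(y-D_n)^+$ is carried forward. Any excess $(\xi-y)^+$ is sold at price $s$ if there is a salvage market. Otherwise it is held back and carried forward, and $s=h$.

**Regret.** A policy $\sigma$ chooses each action from the earlier outcomes. Let $V(\sigma)$ be its expected total profit, and let $V^*=\sup_\sigma V(\sigma)$. Let $V_n^\theta(\xi)$ be the optimal profit from period $n$ onward when $\theta$ is known. The Bayesian regret and its minimum are
$$R(\sigma)=E\big[V_1^\theta(\xi_1)\big]-V(\sigma),\qquad R^*=\inf_\sigma R(\sigma).$$
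Since $R(\sigma)-R^*=V^*-V(\sigma)$, minimizing regret is the same as maximizing profit.

**Finite Instances.** An instance is *finite of size $M$* if each of the following is at most $M$: the horizon, the size of the support $\Theta$ of the prior, the numbers of actions, outcomes and inventory levels, and $|m_n|$.

For finite instances we do not use the particular form (3). The admissible actions may be any nonempty set depending on $(n,\xi)$, and the next inventory may be any known function of $(n,\xi,a,o)$. The constraint $y\ge\xi$ and fixed ordering costs are therefore allowed.

Write $P(o|u)$ for the probability of outcome $o$. Let $U_\rho$ be the set of complex vectors at distance less than $\rho$ from $U$. The following conditions involve constants $B\ge1$ and $\rho,\kappa\in(0,1]$.

**Condition A1 (analyticity).** For each outcome, $P(o|u)=w_o\,e^{\ell_o(u)}$ with $w_o>0$. The function $\ell_o$ is real on $U$, holomorphic on $U_\rho$, and bounded there in modulus by $B$.

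**Condition A2 (informative sales).** For each admissible $z$ and all $u,u'\in U$,
$$\sum_{o\in\mathcal O(z)}\sqrt{P(o|u)P(o|u')}\le 1-\kappa|u-u'|^2 .$$

Condition A2 concerns the index and not $\theta$. Sales at one price may leave the rest of the demand curve unknown, so price experiments can be essential.

The condition calls for a positive floor $z_0$ on the stocking factor. For a perishable product with $h<c<r+p$, this floor costs nothing if $F(z_0|u)\le (r+p-c)/(r+p-h)$ for all $u$ and $r$. Raising $z$ to $z_0$ then cannot lower (3), and it reveals at least as much. This is the reasoning behind the "stock more" result of Bisi and Dada.

In running times, one evaluation of a model primitive to the required accuracy counts as one step. The primitives are the data above and the Taylor coefficients of the $\ell_o$. All other work is counted in bit operations. Constants in $O(\cdot)$ may depend on $d$, $\rho$ and the dimension of $U$.

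## 2 The Approximation Scheme

Fix a finite instance and tolerances $\varepsilon,\eta\in(0,1/2]$. If period $n$ has price $r$ and outcome $o$, it adds
$$g_n(\theta)=\ell_o\big(b_n(r)+A_n(r)\theta\big)$$
to the log-likelihood. The posterior at the start of period $n$ is proportional to $\pi e^{L_n}$, where $L_n=\sum_{t<n}g_t$. The first lemma provides two lower bounds for $g_n$.

**Lemma 1.** *Assume A1, and let $0<\beta\le1/2$.*

(a) *For any $\hat\theta\in[0,1]^d$, one can compute a polynomial $g_n^{\rm loc}$ of degree at most four such that, on $[0,1]^d$,*
$$0\le g_n(\theta)-g_n^{\rm loc}(\theta)\le 2B\rho^{-4}\,|A_n(r)(\theta-\hat\theta)|^4+\beta .$$
*Over all periods, prices, outcomes and points $\hat\theta$, the sums of at most $N$ such polynomials form a set of $(NB/\beta)^{O(1)}$ functions.*

(b) *One can compute a piecewise polynomial $g_n^{\rm glo}$ with $0\le g_n-g_n^{\rm glo}\le\beta$ on $[0,1]^d$. The sums of at most $J$ such functions form a set of $2^{O(\log^{d+1}(JB/\beta))}$ functions.*

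Using the global bound (b) in every period gives only a quasi-polynomial bound on the number of states. We use it at most $J$ times, where
$$\lambda=\Big\lceil\log\frac{4M^4}{\eta}\Big\rceil,\qquad \Omega=8d\lambda\Big(d+\frac{3\lambda}{\kappa}\Big),\qquad \bar\omega=\frac{\varepsilon\rho^4}{8B\Omega},\qquad J=\Big\lceil\frac{\Omega}{\bar\omega}\Big\rceil. \tag{4}$$
Note that $J$ grows only polylogarithmically with $M/\eta$.

**States.** The history is summarized by $\Psi_n=(P_n,Q_n,j_n)$. Here $P_n$ is the sum of the local bounds used so far, $Q_n$ is the sum of the global bounds, and $j_n$ counts the global bounds. Initially $\Psi_1=(0,0,0)$.

Let $\tilde L_n=P_n+Q_n$, and let $\hat\theta_n$ be its first maximizer in a fixed ordering of $\Theta$. Define
$$C_n=\{\theta\in\Theta:\tilde L_n(\theta)\ge\tilde L_n(\hat\theta_n)-3\lambda\},\qquad \omega_n=\max_{\theta\in C_n}|A_n(r_n)(\theta-\hat\theta_n)|^2 . \tag{5}$$
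The width $\omega_n$ measures the remaining uncertainty about demand at the price $r_n$.

**Transitions.** After the outcome is seen, the summary is updated in one of two ways.

- If $\omega_n>\bar\omega$ and $j_n<J$, add $g_n^{\rm glo}$ with $\beta=\varepsilon/(8J)$ to $Q_n$, and increase $j_n$ by one.
- Otherwise, add $g_n^{\rm loc}$ with $\hat\theta=\hat\theta_n$ and $\beta=\varepsilon/(8N)$ to $P_n$.

Thus $\Psi_{n+1}$ is a function of $n$, $\Psi_n$, the action and the outcome. The approximation $\tilde L_n$ can be poor far from the true parameter. The next lemma shows that it always errs downward, and that it is accurate at the true parameter.

**Lemma 2.** *Assume A1 and A2, and let $G_n=L_n-\tilde L_n$. Then $G_n\ge0$ on every history. For every policy and every true parameter $\theta\in\Theta$,*
$$\Pr\nolimits_\theta\big(G_n(\theta)\le\varepsilon/2\ \text{ for all } n\big)\ge1-Me^{-\lambda}.$$

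**Optimality Equations.** Let
$$\Delta_n(\theta,\xi,a)=V_n^\theta(\xi)-m_n(\theta,\xi,a)-E_\theta\big[V_{n+1}^\theta(\xi')\big]\ \ge0 \tag{6}$$
be the loss from action $a$ when $\theta$ is known, where $\xi'$ is the next inventory. These losses come from $|\Theta|$ ordinary dynamic programs. The scheme solves
$$W_n(\xi,\Psi)=\min_{a=(r,z)}\Big\{\sum_{\theta\in\Theta}\pi(\theta)e^{\tilde L(\theta)}\Delta_n(\theta,\xi,a)+\sum_{o\in\mathcal O(z)}w_o\,W_{n+1}(\xi',\Psi')\Big\} \tag{7}$$
over the reachable states, with $W_{N+1}=0$. Here $\tilde L$ is read from $\Psi$, and $(\xi',\Psi')$ is the state that follows $(a,o)$. The weights are left unnormalized. Since every term is nonnegative, a small relative error in the weights causes only a small relative error in the regret.

**Theorem 1.** *Consider a finite instance of size $M$, and let $\varepsilon,\eta\in(0,1/2]$.*

(a) *Under A1 and A2, the scheme computes a deterministic policy $\hat\sigma$ and a number $\underline R$ such that*
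$$\underline R\le R^*\le R(\hat\sigma)\le(1+\varepsilon)\underline R+\eta . \tag{8}$$
*Its running time is*
$$(M/\eta)^{O(1)}\cdot2^{O(\log^{d+1}(B/(\kappa\varepsilon)))}. \tag{9}$$

(b) *Under A1 alone, (8) can be achieved in time $(M/\eta)^{O(1)}\cdot 2^{O(\log^{d+1}(NB/\varepsilon))}$.*

In terms of total profit, (8) gives $V^*-V(\hat\sigma)\le\varepsilon R^*+\eta$. No concavity of the profit function or ordering of the demand distributions is needed. The number $\underline R$ also serves as a benchmark. For any heuristic $\sigma$, including the myopic policy, $R(\sigma)-\underline R$ overstates its optimality gap by at most $\varepsilon R^*+\eta$.

## 3 The Case of Continuous Demand

We now let $\pi$ be any probability measure on $[0,1]^d$, accessed through the masses of boxes. Prices range over a fixed compact interval. Stocking factors range over a fixed interval $[z_0,z_1]$ with rational endpoints and $z_0>0$. Every such action is admissible at every inventory level.

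The initial inventory and the cost parameters are bounded. The functions $d_{1n},d_{2n},b_n,A_n$ are bounded and Lipschitz in $r$, uniformly in $n$. Profit and inventory follow any of the three specifications described with (3).

**Condition A3.** The variable $X$ has a density $f(x|u)=e^{\varphi(x,u)}$ on $(0,\infty)$, and its mean is Lipschitz in $u\in U$. In addition:

(i) On $(0,z_1]\times U_\rho$, the function $\varphi$ is continuously differentiable and is holomorphic in $u$. For some constants $K$ and $\alpha\in(0,1]$,
$$|\varphi|\le K(1+\log^2x),\qquad|\partial_x\varphi|\le Kx^{-2},\qquad|f|\le Kx^{\alpha-1}.$$

(ii) Distinct points of $U$ give distinct restrictions of $F(\cdot|u)$ to $(0,z_0]$. For $u\in U$ and real $v\ne0$, the function $v\cdot\nabla_uF(\cdot|u)$ does not vanish identically on that interval.

**Theorem 2.** *In this model, assume A3. For every prior and all $\varepsilon,\eta\in(0,1/2]$, a policy with $R(\sigma)\le(1+\varepsilon)R^*+\eta$ can be computed in time*
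$$(N/\eta)^{O(1)}\cdot2^{O(\log^{d+1}(1/\varepsilon))}.$$
*The constants depend on the demand family and the bounds above. They do not depend on the prior, $N$, $\varepsilon$ or $\eta$.*

**Example 1.** Let $X$ be lognormal, gamma, Weibull, or normal conditioned to be positive, with both parameters unknown. Express positive parameters through their logarithms, and let $U$ be a box. The bounds in (i) follow from the formulas for the densities when $\rho$ is small. Each density is analytic in $x>0$, so an identity on $(0,z_0]$ extends to $(0,\infty)$. Part (ii) therefore follows from identifiability and nonsingular Fisher information. With $u=\theta$ up to scaling, Theorem 2 covers the additive and multiplicative models of Bisi and Dada for these families, on bounded ranges of actions as above.

**Example 2.** Let $D_n=X_n$, where $\log X_n$ is normal with mean $\theta_1-\theta_2\log r_n$ and standard deviation $e^{\theta_3}$. Let prices lie in a compact positive interval. Market size, price elasticity and dispersion are all unknown. After rescaling, the index $(\theta_1-\theta_2\log r_n,\ \theta_3)$ has the form (2), so Theorem 2 applies with $d=3$.

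## 4 The Cost of Accuracy

The bound (9) is not polynomial in $1/\varepsilon$. We show that this is a property of the problem.

The Exponential Time Hypothesis (ETH) states that 3-SAT with $k$ variables cannot be decided in time $2^{o(k)}$. By the sparsification lemma of Impagliazzo, Paturi and Zane (2001), it implies the same statement with $k$ equal to the number of clauses. Below, to return a policy means to return a deterministic policy whose actions can be evaluated within the stated time.

**Theorem 3.** *Assume ETH. There are absolute constants $B,\rho,\kappa$ with the following property. No deterministic algorithm running in time*
$$M^{O(1)}\cdot2^{o(\log^2(1/\varepsilon))}$$
*returns a policy with $R(\sigma)\le(1+\varepsilon)R^*+\varepsilon$ for every $\varepsilon$ and every finite instance with $d=1$ that satisfies A1 and A2. This holds even for a perishable product with profit (3) and one admissible price in each period, if prices and costs may vary by period.*

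For $d=1$ and $\eta=\varepsilon$, Theorems 1 and 3 match up to the constant in the exponent. In particular, ETH rules out a fully polynomial approximation scheme.

The hard instances describe a campaign of free samples followed by one selling period. A large final order is worthwhile only if every sampling period ends in a stockout. The stock levels of different periods interact through the posterior, and this interaction can encode a satisfiability problem.

## 5 Conclusion

For analytic demand families with a fixed number of parameters and informative sales, the lack of a conjugate prior does not prevent near-optimal pricing and ordering in time polynomial in the horizon. For fixed tolerances and model constants, the sales history can be compressed to $O(\log M)$ bits. With one parameter, the dependence of the running time on the accuracy is determined under ETH.

The scheme settles a question of complexity and is not tuned for practice. Our count of the states gives a polynomial whose degree grows like $d^4$. For $d\ge2$ we do not know whether the exponent $d+1$ in (9) is necessary. The lower bound uses a constructed demand family and varying prices and costs, so it leaves open a fully polynomial scheme for a particular stationary model.

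## Appendix

**Proof of Lemma 1.** Write $g=g_n$ and $A=A_n(r)$. By A1, $g$ is holomorphic and bounded by $B$ within distance $\rho$ of the cube.

(a) By Cauchy's estimate, the fourth derivative of $\ell_o$ in any real unit direction is at most $24B\rho^{-4}$ in modulus on $U$. The cubic Taylor polynomial $T$ of $g$ at $\hat\theta$ therefore satisfies
$$|g(\theta)-T(\theta)|\le B\rho^{-4}|A(\theta-\hat\theta)|^4 .$$
Hence $T-B\rho^{-4}|A(\theta-\hat\theta)|^4$ lies below $g$, with a gap of at most twice this bound. It is a polynomial with at most $(d+1)^4$ coefficients, each of size $O(B)$.

Let $\beta'=\beta/(2(d+1)^4)$. Replace each coefficient by a multiple of $\beta'$ that lies below it by at most $2\beta'$. Monomials take values in $[0,1]$ on the cube, so this lowers the polynomial by at most $\beta$. In a sum of at most $N$ such polynomials, each coefficient takes $O(NB/\beta)$ values.

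(b) Let $\rho'=\rho/(2\sqrt d)$, and partition the cube into $O(1)$ subcubes of side at most $\rho'/2$. On a subcube with lowest corner $\theta^0$, expand $g$ in $\zeta=(\theta-\theta^0)/\rho'\in[0,1/2]^d$. By Cauchy's estimate, the coefficients are at most $B$ in modulus.

Drop every term in which some exponent is at least $k$. The error is at most $d2^{d-k}B$, which is below $\beta/4$ for some $k=O(\log(B/\beta))$. Subtract $\beta/4$, and round the coefficients down as in (a) with $\beta'=\beta2^{-d-2}$. The monomials sum to at most $2^d$, so rounding loses at most $\beta/2$. The result lies between $g-\beta$ and $g$.

A sum of at most $J$ such functions is described by $O(k^d)$ coefficients, each of which takes $O(JB/\beta)$ values. ■

**Proof of Lemma 2.** Lemma 1 gives $G_n\ge0$. Fix the policy and the true parameter $\theta$, and write $A_t=A_t(r_t)$. For $\theta'\in\Theta$, Condition A2 gives
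$$E_\theta\big[e^{(g_t(\theta')-g_t(\theta))/2}\,\big|\,\text{past},\,a_t\big]\le e^{-\kappa|A_t(\theta'-\theta)|^2}.$$
The exponential of the left side of (10) below is therefore a nonnegative supermartingale that starts at one. By the maximal inequality and a union bound, with probability at least $1-Me^{-\lambda}$,
$$\tfrac12\big(L_t(\theta')-L_t(\theta)\big)+\kappa\sum_{i<t}|A_i(\theta'-\theta)|^2\le\lambda\qquad\text{for all }t\text{ and all }\theta'\in\Theta. \tag{10}$$

On this event we argue by induction. We have $G_1=0$. Suppose that $G_t(\theta)\le\varepsilon/2$ for all $t\le n$. For each such $t$, (10) gives
$$\tilde L_t(\hat\theta_t)\le L_t(\hat\theta_t)\le L_t(\theta)+2\lambda\le\tilde L_t(\theta)+3\lambda ,$$
so $\theta\in C_t$. Moreover, every $\theta'\in C_t$ satisfies
$$L_t(\theta')\ge\tilde L_t(\theta')\ge\tilde L_t(\theta)-3\lambda\ge L_t(\theta)-4\lambda .$$
Let $\Sigma_t=I+\sum_{i<t}A_i^{\top}A_i$. Using (10) again, together with $|\theta'-\theta|^2\le d$, we obtain
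$$(\theta'-\theta)^\top\Sigma_t(\theta'-\theta)\le d+3\lambda/\kappa\qquad(\theta'\in C_t).$$
Since $\hat\theta_t\in C_t$, the triangle inequality yields
$$\omega_t\le4(d+3\lambda/\kappa)\,\mu_t,\qquad\text{where }\mu_t=\|A_t\Sigma_t^{-1}A_t^\top\|\le1 .$$

Now $\det\Sigma_{t+1}=\det\Sigma_t\cdot\det(I+A_t\Sigma_t^{-1}A_t^\top)\ge(1+\mu_t)\det\Sigma_t$. Also $\det\Sigma_{n+1}\le(1+N)^d$, and $\mu\le2\log(1+\mu)$ on $[0,1]$. Thus $\sum_{t\le n}\mu_t\le2d\log(1+N)\le2d\lambda$, and
$$\sum_{t\le n}\omega_t\le\Omega. \tag{11}$$

By (11), fewer than $J$ of the periods $t\le n$ have $\omega_t>\bar\omega$. All of them therefore use the global bound, and together they contribute at most $\varepsilon/8$ to $G_{n+1}(\theta)$. In each remaining period, $\theta\in C_t$ gives $|A_t(\theta-\hat\theta_t)|^4\le\bar\omega\,\omega_t$. Lemma 1(a), (11) and (4) now give
$$G_{n+1}(\theta)\le\frac\varepsilon8+2B\rho^{-4}\bar\omega\,\Omega+\frac\varepsilon8=\frac\varepsilon2 .$$
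This completes the induction. ■

**Proof of Theorem 1.** (a) A randomized policy is a mixture of deterministic ones, so it suffices to consider deterministic policies. Summing (6) along a trajectory gives
$$R(\sigma)=E\sum_{n=1}^N\Delta_n(\theta,\xi_n,a_n).$$
Each term lies in $[0,2NM]$, so the sum is at most $2M^3$. Define
$$\tilde R(\sigma)=E\sum_{n=1}^Ne^{-G_n(\theta)}\Delta_n(\theta,\xi_n,a_n).$$
By Lemma 2 and the choice of $\lambda$, every policy satisfies
$$\tilde R(\sigma)\le R(\sigma)\le e^{\varepsilon/2}\tilde R(\sigma)+2M^4e^{-\lambda}\le e^{\varepsilon/2}\tilde R(\sigma)+\eta/2. \tag{12}$$

Under $\theta$, a sequence of outcomes $o_1,\dots,o_{n-1}$ that is consistent with $\sigma$ has probability $e^{L_n(\theta)}\prod_{t<n}w_{o_t}$. Summing over these sequences,
$$\tilde R(\sigma)=\sum_{n=1}^N\ \sum_{o_1,\dots,o_{n-1}}\Big(\prod_{t<n}w_{o_t}\Big)\sum_{\theta\in\Theta}\pi(\theta)e^{\tilde L_n(\theta)}\Delta_n(\theta,\xi_n,a_n).$$
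Given the action, the innermost sum and the transitions depend on the history only through $(\xi_n,\Psi_n)$. Backward induction on the tree of histories therefore shows that
$$W_1(\xi_1,\Psi_1)=\min_\sigma\tilde R(\sigma),$$
where the minimum is over all history-dependent policies. It is attained by the policy $\hat\sigma$ that takes the minimizing actions in (7). With $\underline R=W_1(\xi_1,\Psi_1)$, (8) follows from (12).

By Lemma 1, the number of states in each period is at most
$$M(J+1)(NB/\varepsilon)^{O(1)}\,2^{O(\log^{d+1}(JB/\varepsilon))}.$$
By (4), $J=O(B\lambda^4/(\kappa^2\varepsilon))$. Consequently
$$\log^{d+1}(JB/\varepsilon)=O\big(\log^{d+1}(B/(\kappa\varepsilon))\big)+O(\log^{d+1}\lambda).$$
Since $\log^{d+1}\lambda=O(\lambda)$ and $2^{O(\lambda)}=(M/\eta)^{O(1)}$, the number of states is bounded as in (9). The work per state is polynomial in $M$, $1/\eta$ and $B/(\kappa\varepsilon)$.

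It remains to account for finite precision. The rounding in Lemma 1 needs only approximate Taylor coefficients. For rational input, the summaries and the sets $C_n$ are then computed exactly. Compute nonnegative lower estimates of the $\Delta_n$ with absolute error at most $\eta/(4N)$. This changes $\tilde R$ by at most $\eta/4$.

Equation (7) involves only sums, products and minima of nonnegative numbers. Evaluate it in floating point with $O(\log(M/\varepsilon))$ significant bits, always rounding down. The computed value is still at most $R^*$, and the accumulated error is a factor of at most $e^{\varepsilon/10}$. Since $e^{0.6\varepsilon}\le1+\varepsilon$ and $e^{\varepsilon/2}\eta/4+\eta/2\le\eta$, (8) still holds.

(b) Take $J=N$ and use the global bound in every period. Then $0\le G_n\le\varepsilon/8$ on all histories, so (12) holds without A2. Lemma 1(b) gives the number of states. ■

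**Proof of Theorem 2.** We construct a finite instance, verify A1 and A2 for it, and compare the two models. Let $S(x|u)=1-\int_0^xf(t|u)\,dt$. By A3(i), $S$ is holomorphic in $u$ and bounded on $(0,z_1]\times U_\rho$.

*Step 1: Identifying points.* Consider the compact set of triples $(u,u',v)$ with $u,u'\in U$, $|v|=1$ and $u'-u=|u'-u|v$. For each $x$, the function
$$\int_0^1v\cdot\nabla_uF\big(x\,|\,u+t(u'-u)\big)\,dt$$
is continuous on this set. It is a difference quotient if $u\ne u'$, and a directional derivative if $u=u'$. By A3(ii), at each triple it is nonzero for some rational $x\in(0,z_0]$. A finite subcover gives rational points $x_1,\dots,x_q\in(0,z_0]$ and a constant $c_0>0$ such that
$$\max_i|F(x_i|u)-F(x_i|u')|\ge c_0|u-u'|\qquad(u,u'\in U). \tag{13}$$

*Step 2: The finite instance.* Choose a small mesh $\delta$ such that $z_0$, $z_1$ and all the $x_i$ are multiples of $\delta$. Let $x_0$ be $\delta^{1/4}$ rounded up to a multiple of $\delta$.

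Restrict parameters, prices and stocking factors to grids of mesh $\delta$, and move the prior mass of each cell to a corner. Replace $X$ by $\hat X$, which is $X$ conditioned on $X\ge x_0$ and then rounded down to the grid. Round each new inventory down to the grid. Keep the original functions $m_n$. This instance has size $(N/\delta)^{O(1)}$.

*Step 3: Conditions A1 and A2.* On $U_\rho$ we have $S(x_0|u)=1+O(\delta^{\alpha/4})$. On a cell $[x,x+\delta]\subset[x_0,z_1]$, the function $\varphi(\cdot,u)$ varies by at most $K\delta^{1/2}$. Hence
$$P(\hat X=x\,|\,u)=\delta\,e^{\varphi(x,u)}\big(1+O(\delta^{\alpha/4})\big),$$
where the last factor is holomorphic on $U_\rho$.

A stockout has probability $S(z|u)/S(x_0|u)$. On $U$, we have $S(z|u)\ge\min_US(z_1|\cdot)>0$. By Cauchy's estimate, the real part of $S(z|u)$ stays bounded away from zero on a smaller complex neighborhood that does not depend on $z$ or $\delta$. Thus A1 holds with a fixed radius and $B=O(\log^2(1/\delta))$.

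Next, $P(\hat X<x_i|u)-F(x_i|u)$ is holomorphic and of size $O(\delta^{\alpha/4})$ on $U_\rho$. Its gradient on $U$ is therefore $O(\delta^{\alpha/4})$. For small $\delta$, (13) then holds for the probabilities $P(\hat X<x_i|u)$ with constant $c_0/2$. These events are observed at every $z\ge z_0$. If two laws are at total variation distance $t$, the sum in A2 is at most $1-t^2/2$. So A2 holds with $\kappa=\min(1,c_0^2/8)$.

*Step 4: Comparison.* Let $X$ have index $u$, and let $\hat X$ have index $u'$ with $|u-u'|=O(\delta)$. Let $X'$ be $\hat X$ plus an independent uniform variable on $[0,\delta)$. The laws of $\min(X,z_1)$ and $\min(X',z_1)$ differ by $O(\delta^{\alpha/4})$ in total variation. Indeed, changing the index contributes $O(\delta)$, by Cauchy's estimate and the bound on $|f|$. Conditioning contributes $O(\delta^{\alpha/4})$, and flattening the density within cells contributes $O(\delta^{1/2})$.

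A policy of the continuous model can be imitated in the finite model. When it calls for $(r,z)$, round $r$ to the grid, round $z$ up, and report $\min(X',z)$ to it. Conversely, a policy of the finite model can be imitated in the continuous model. Report to it $\min(\max(X,x_0),z)$, rounded down to the grid.

In either case, couple the original run with its imitation. All reports agree except with probability $O(N\delta^{\alpha/4})$. The next inventory is 1-Lipschitz in $\xi$, and Lipschitz in $r$, $z$ and $\min(X,z)$. While the reports agree, the two inventories therefore differ by $O(N\delta)$. The functions $m_n$ are bounded and Lipschitz. Hence, for each $\theta$, the expected total profits differ by $O(N^2\delta^{\alpha/4})$.

The imitations do not use $\theta$, so this comparison applies both with and without knowledge of $\theta$. It follows that the optimal regrets of the two models differ by $O(N^2\delta^{\alpha/4})$. The same bound holds for the regrets of a policy and its imitation.

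Take $\delta$ to be a sufficiently small constant times $(\eta/N^2)^{4/\alpha}$. Apply Theorem 1(a) with $\eta/2$, and imitate the resulting policy. This gives the regret bound. Since $B=O(\log^2(N/\eta))$, we have $2^{O(\log^{d+1}B)}=(N/\eta)^{O(1)}$, and (9) gives the running time. ■

**Proof of Theorem 3.** Symbols introduced in this proof are local to it.

*Step 1: A vector-sum problem.* In one-in-three satisfiability (Schaefer 1978), exactly one literal of each clause must be true. An ordinary clause $x\vee y\vee z$ can be replaced by the three such clauses $(\neg x,a,b)$, $(b,y,c)$ and $(c,d,\neg z)$, where $a,b,c,d$ are new variables. After padding, ETH therefore excludes time $2^{o(m^2)}$ for instances with $m^2$ variables and $m^2$ clauses. We encode these instances as sums, in the manner of Pătraşcu and Williams (2010).

Divide the variables into $m$ groups of $m$, and the clauses into $m$ blocks of $m$. Let $t=1,\dots,m2^m$ enumerate the pairs consisting of a group and an assignment to it. Define $v(t)\in\mathbb Z^{2m}$ as follows. Its first $m$ coordinates are the indicator of the group. Coordinate $m+j$ has $m$ digits in base four. The $l$th digit counts the literals in clause $l$ of block $j$ that this partial assignment makes true. Let $v^*$ have ones in its first $m$ coordinates and in all these digits.

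Put $n=2m$ and $T=2m2^m+1$. Set $v(t)=0$ for all other $t\in\{0,\dots,T\}$. Let $x_t=(t,v(t))$ and $x^*=(mT,v^*)$. The formula is satisfiable if and only if
$$x_{t_1}+\dots+x_{t_n}=x^* \tag{14}$$
for some $t_1,\dots,t_n\in\{0,\dots,T\}$.

To see this, note that a satisfying assignment gives $m$ indices $t$. These and the $m$ indices $T-t$ solve (14). Conversely, (14) selects exactly one assignment for each group. Each digit then sums to at most three, so there are no carries, and every clause has exactly one true literal.

*Step 2: Auxiliary functions.* Let $\gamma=2^{-Cm}$, where the integer $C$ is a large absolute constant. We write $O^*(y)$ for a quantity bounded by $2^{O(m)}|y|$. The constants in $O^*(\cdot)$ and in $2^{\pm O(m)}$ do not depend on $C$.

The index is $u=1/4+\theta/2\in U=[1/4,3/4]$. Its prior is uniform on the points $u_j=1/4+j/(40m)$, $0\le j\le20m$. Let $E$ denote expectation under this prior.

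Let $\mathcal D_i^k$ be the function with value $(-1)^{k-l}\binom kl$ at $u_{i+l}$ for $0\le l\le k$, and value zero at the other points. Summing a polynomial against $\mathcal D_i^k$ takes its $k$th difference. This is zero for degrees below $k$, and it is $k!(40m)^{-k}$ for $u^k$. Define
$$q=-\mathcal D^{n+1}_{18m-1},\qquad \psi_v=\sum_{k=1}^{2m}v_k\,\mathcal D^{n+2}_{k-1}\qquad(v\in\mathbb R^{2m}).$$
These functions have the following properties.

- $E[qu^k]=0$ for $k\le n$, and $Q:=-E[qu^{n+1}]=(n+1)!\,(40m)^{-n-1}/(20m+1)\ge2^{-O(m)}$.
- $E[\psi_vu^k]=0$ for $k\le n+1$.
- $\psi_v$ is supported on $u\le3/8$, and $q\psi_v=0$.
- If $v$ is a nonzero integer vector, then $\psi_v$ is integer-valued and is not identically zero.

Define $\tau$ by $E[(u-\tau)u^n]=\gamma Q/2$. Since $E[u^{n+1}]/E[u^n]\ge1/2$, we have $7/16\le\tau\le3/4$ for large $C$. Write $\langle\phi\rangle=E[(u-\tau)u^n\phi]$, and let
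$$g=1+\gamma q,\qquad H_t=tg+\gamma\psi_{v(t)} .$$
The properties above give $\langle1\rangle=\gamma Q/2$, $\langle q\rangle=-Q$ and $\langle\psi_v\rangle=\langle g\psi_v\rangle=0$. They also give
$$\langle H_t\rangle=-t\gamma Q/2,\qquad E[u^kH_t]=t\,E[u^k]\quad(k\le n). \tag{15}$$

Let $a=-\langle g^2\rangle-\gamma Q/2=\gamma Q-\gamma^2\langle q^2\rangle$. For large $C$, $a\ge\gamma Q/2$. Define the bilinear form
$$(t,v)\cdot(t',v')=a\,tt'-\gamma^2\langle\psi_v\psi_{v'}\rangle .$$
Because $u-\tau\le-1/16$ on the support of $\psi_v$, this form is an inner product. Every nonzero integer vector has squared norm at least $\gamma^22^{-O(m)}$. By construction,
$$\langle H_tH_{t'}\rangle+tt'\gamma Q/2=-x_t\cdot x_{t'}. \tag{16}$$
Finally, define numbers $e_t$ by
$$\langle1\rangle e_t+E[u^{n+1}H_TH_t]=x_t\cdot x^*-\tfrac12\|x_t\|^2. \tag{17}$$
Then $e_0=0$ and $e_t=O^*(1/\gamma)$.

*Step 3: The instance.* Let $\nu=\gamma^4$, $Y=\gamma^{-12}$ and $\varepsilon=\gamma^{12}$. Demand is $D=X\in\{0,1,\dots,T\}\cup\{Y\}$, with
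$$P(X>t\,|\,u)=S_t(u):=u\,\big(1-\nu H_t(u)+\nu^2e_t\big),\qquad t=0,\dots,T.$$
The product is perishable, $p=h=0$, and the stock levels are $1,\dots,Y$. There are $n+1$ periods. In period $i\le n$ the price is zero and the unit cost is $\nu c_i$, where $c_i=\gamma Q/(2E[u^{i-1}])$. In the last period the price is $1/Y$ and the unit cost is $\tau/Y$.

Extend $q$ and $\psi_v$ to polynomials in $u$ by Lagrange interpolation. With $k=20m$, each basis polynomial is bounded on the complex unit disc by $4^k(2k)^k/k!=2^{O(m)}$. On that disc we therefore have
$$\begin{aligned}
P(X=0\,|\,u)&=1-u,\qquad\qquad S_t(u)=u\big(1+O^*(\gamma^2)\big),\\
P(X=t\,|\,u)&=\nu u\big(1+\gamma(q+\psi_{v(t)}-\psi_{v(t-1)})+O^*(\gamma^2)\big)\qquad(1\le t\le T).
\end{aligned} \tag{18}$$
For large $C$ these probabilities are positive on $U$, and A1 holds with $\rho=1/8$ and an absolute $B$. The event $X=0$ is always observed, so A2 holds with $\kappa=1/2$. The instance has size $O(Y)=2^{O(m)}$. Its data are rational and can be computed in time $2^{O(m)}$.

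*Step 4: The last period.* Given $u$, stocking $z$ units in the last period earns $(z/Y)(S_T-\tau)+O(T/Y)$. Up to $O^*(\gamma^{12})$, the best final profit is thus the positive part of the posterior mean of $S_T-\tau$. We claim that this mean is positive exactly when all $n$ earlier periods ended in stockouts.

The mean has the sign of $I=E[(S_T-\tau)\prod_il_i]$, where $l_i$ is the likelihood of outcome $i$ from (18), with any factor $\nu$ removed. Suppose first that no demand was zero and that $j$ periods were uncensored. Then
$$I=\langle1\rangle+j\gamma\langle q\rangle+O^*(\gamma^2)=\gamma Q\,(1/2-j)+O^*(\gamma^2).$$
For large $C$, this is positive if $j=0$ and negative otherwise.

Suppose next that $b\ge1$ demands were zero. Take covariances under the prior reweighted by $u^n$, whose mean is $\tau+O^*(\gamma)$. Then
$$I=E[u^n]\operatorname{Cov}\Big(u,\Big(\frac{1-u}{u}\Big)^b\Big)+O^*(\gamma).$$
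Write the covariance as a sum over pairs of support points. No term is positive, because the second function is decreasing. The pair of endpoints contributes at most $-2^{-O(m)}$. Hence $I<0$ for large $C$, which proves the claim.

*Step 5: Profit as a squared distance.* In the first $n$ periods, stocking more than $T+1$ units raises the cost and reveals nothing further. For a deterministic policy, let $t_i+1$ be its stock in period $i$ after $i-1$ stockouts, truncated at $T+1$. By Step 4, its expected profit is at most $\Phi(t)-\nu\sum_ic_i+O^*(\gamma^{12})$, where
$$\Phi(t)=E\Big[(S_T-\tau)\prod_{i=1}^nS_{t_i}\Big]-\nu\sum_{i=1}^nc_it_i\,E\Big[\prod_{j<i}S_{t_j}\Big].$$
For every $t=(t_1,\dots,t_n)$, some policy attains this bound up to $O^*(\gamma^{12})$. It stocks $t_i+1$ while stockouts continue, stocks one unit after any uncensored outcome, and orders $Y$ after $n$ stockouts.

We expand $\Phi$ in $\nu$, writing "const" for terms that do not depend on $t$. The errors are $O^*(\nu^3/\gamma)=O^*(\gamma^{11})$. The first term of $\Phi$ equals
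$$\text{const}-\nu\sum_i\langle H_{t_i}\rangle+\nu^2\sum_i\big(\langle1\rangle e_{t_i}+E[u^{n+1}H_TH_{t_i}]\big)+\nu^2\sum_{j<i}\langle H_{t_i}H_{t_j}\rangle+O^*(\gamma^{11}).$$
By (15), the second term, with its sign, equals
$$-\nu\,\frac{\gamma Q}2\sum_it_i+\nu^2\,\frac{\gamma Q}2\sum_{j<i}t_it_j+O^*(\gamma^{11}).$$
The terms of order $\nu$ cancel, again by (15). By (16) and (17), the coefficient of $\nu^2$ is
$$\sum_i\Big(x_{t_i}\cdot x^*-\tfrac12\|x_{t_i}\|^2\Big)-\sum_{j<i}x_{t_i}\cdot x_{t_j}.$$
Completing the square gives
$$\Phi(t)=\text{const}-\frac{\gamma^8}{2}\Big\|\sum_{i=1}^nx_{t_i}-x^*\Big\|^2+O^*(\gamma^{11}). \tag{19}$$

*Step 6: Deciding satisfiability.* Always stocking one unit has regret at most 2. A policy with $R(\sigma)\le(1+\varepsilon)R^*+\varepsilon$ is therefore within $3\gamma^{12}$ of the optimal profit.

Suppose that (14) has a solution. By (19), a policy whose sequence $t$ is not a solution loses at least $\gamma^{10}2^{-O(m)}-O^*(\gamma^{11})$. For large $C$ this exceeds $3\gamma^{12}$. Hence the sequence $t$ of the returned policy solves (14).

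We can thus decide satisfiability by following the returned policy through $n$ stockouts and checking (14). Since $M=2^{O(m)}$ and $\log(1/\varepsilon)=\Theta(m)$, an algorithm with the stated running time would do this in time $2^{o(m^2)}$. This contradicts ETH. ■
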